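# Bandit Task Assignment with Staggered Start Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit task assignment problem of Ito et al. (2023), tasks started in the same round may be arbitrarily correlated, whereas tasks started in different rounds are independent. We ask how much a player can gain by delaying tasks on purpose to obtain independent observations. Suppose that there are $N$ tasks, at most $M$ of them run at once, processing times lie between $\ell$ and $u>\ell$, and the gap is $\Delta$. We show that the optimal worst-case coefficient of $\ln T$ in the regret is, up to universal constants,

$$\frac{uNM}{\ell^2\Delta\,\min\{M,\max\{1,\sqrt{\ell^3\Delta}\}\}}.$$

This improves the known bound by a factor of up to $M$, and it contains a regime of order $\Delta^{-3/2}$. The improvement is impossible without idling. We also determine, up to logarithmic factors, the minimax regret for the constraint used in the original lower bound. It passes through a $T^{3/5}$ regime between two $\sqrt T$ regimes, and it can be smaller than previously claimed by a factor of nearly $\sqrt M$.

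## 1 Introduction

This paper studies whether it can pay to leave a task idle in the *bandit task assignment* problem of Ito et al. [7]. In this problem, the player repeatedly starts tasks while keeping the set of running tasks feasible. A task $i$ started in round $t$ runs for $c_{ti}\in\{\ell,\dots,u\}$ rounds and then yields a reward $r_{ti}\in[0,1]$. The vectors $(r_t,c_t)$ are i.i.d. over rounds, with arbitrary dependence among their coordinates. (Our $\ell$ and $u$ are called $C_{\mathrm l}$ and $C_{\mathrm u}$ in [7].)

The regret bounds of [7] have leading terms $\frac{uNM}{\ell^2\Delta}\ln T$ and $\frac1\ell\sqrt{uNMT\ln T}$. When $\ell=u=1$, the problem is a combinatorial semi-bandit, and the factor $M$ in the first bound is the price of correlation. It is necessary in general [8] and disappears for independent outcomes [11]. Longer processing times, however, give the player some control over which observations are correlated.

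**Example 1** (Parallel groups). Divide $N=KM$ tasks into $K\ge2$ groups of size $M$, and call a set feasible if it lies within one group. Suppose that tasks of a group that start in the same round receive the same reward and processing time. Starting a whole group then yields one sample, repeated $M$ times. This construction underlies the lower bounds in [7, 8].

**Example 2** (Staggering). In Example 1, let $u=\ell\ge M$. If the player starts the tasks of a group in $M$ different rounds and restarts each upon completion, they never start together. A one-time delay makes all later samples independent.

**Example 3** (Coalescence). Now let the processing times be random. Two staggered tasks eventually finish in the same round. If both are restarted at once, they receive the same processing time and stay together forever. Independence must therefore be paid for repeatedly, in idle time.

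### 1.1 Contribution

Our main result determines the outcome of this trade-off. For $u>\ell$, $N\ge 2M$ and $\Delta\le 1/(50\ell)$, the optimal worst-case coefficient of $\ln T$ is as follows, up to universal constants.

| Gap | Optimal coefficient | Gain over the leading term of [7] |
|---|---|---|
| $\Delta\le \ell^{-3}$ | $uNM/(\ell^2\Delta)$ | $1$ |
| $\ell^{-3}\le\Delta\le M^2\ell^{-3}$ | $uNM/(\ell^{7/2}\Delta^{3/2})$ | $\sqrt{\ell^3\Delta}$ |
| $\Delta\ge M^2\ell^{-3}$ | $uN/(\ell^2\Delta)$ | $M$ |

For $u=\ell$, the gain is $\min\{M,\ell\}$ at every gap. Thus a single round of uncertainty in the processing time changes the answer.

The intuition is as follows. Among $s$ staggered tasks, collisions occur at a rate of about $s^2/\ell^2$ per round, and undoing one costs a reward of about $1/\ell$. Exploring a set with gap $\Delta$ therefore costs $\Delta+s(s-1)/\ell^3$ per round and gathers information at a rate proportional to $s$. The best choice is $s\approx\sqrt{\ell^3\Delta}$, truncated to $[1,M]$.

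The main difficulty in the upper bound is to keep tasks apart when the joint distribution of their processing times is unknown. The distribution may be periodic, and it may bring separated tasks straight back together. We let each monitored task wait one round with a small probability $p$ after every completion. A Fourier argument shows that, for every joint distribution, collisions are then at most $O(1/p)$ times as frequent as for independent tasks. The main difficulty in the lower bound is that the player may also use idle time to steer tasks away from future collisions. We handle this through an inequality that holds for every schedule.

**Summary of contributions.** (i) We prove a distribution-free collision inequality for correlated renewal processes (Lemma 3.1). (ii) We give an algorithm that attains the coefficients above using a linear optimization oracle (Theorem 4.1). (iii) We prove matching lower bounds and show that algorithms that never idle gain nothing (Theorem 4.3). (iv) We find the minimax regret for the constraint of Example 1, which corrects a step in the lower-bound argument of [7] (Corollary 4.4 and Remark 4.5).

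## 2 Problem Setup

We use the model of [7] and identify sets of tasks with their indicator vectors. The family $\mathcal A\subseteq\{0,1\}^N$ is closed under taking subsets and contains all singletons. Let $M=\max_{a\in\mathcal A}\|a\|_1$. In round $t$, let $b_t$ be the set of unfinished tasks. The player starts a set $a_t$ such that the running set $x_t=a_t+b_t$ belongs to $\mathcal A$.

We call one execution of a task a *job*. A job of task $i$ started in round $t$ is completed at the beginning of round $t+c_{ti}$, and only then is $(r_{ti},c_{ti})$ revealed. The player knows $\mathcal A$, $\ell$, $u$ and the horizon $T\ge2$. The regret $R_T$ is the expected reward of the best policy that knows the distribution, minus $\mathbf E\sum_{t\le T}r_t^\top a_t$.

Let $\bar r_i$ and $\bar c_i$ be the means of $r_{ti}$ and $c_{ti}$, and let $q_i=\bar r_i/\bar c_i\le1/\ell$. Fix an inclusion-maximal set $a^*$ that maximizes $q^\top a$, and put $\Delta_a=q^\top(a^*-a)$. An instance *has gap at least* $\Delta$ if $\Delta_a\ge\Delta$ for every feasible $a\not\le a^*$. Such an instance has $\Delta_{\min}\ge\Delta$ in the notation of [7].

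The *cost* of a set of rounds is the sum of $\Delta_{x_t}$ over those rounds. The following is a variant of [7, Proposition 2.2].

**Proposition 2.1.** *Every algorithm satisfies* $\left|R_T-\mathbf E\sum_{t\le T}\Delta_{x_t}\right|\le uM/\ell$.

For $0<\Delta\le1/\ell$, define

$$\sigma(\Delta)=\begin{cases}\min\{M,\max\{1,\sqrt{\ell^3\Delta}\}\}&(u>\ell),\\ \min\{M,\ell\}&(u=\ell),\end{cases}\qquad \Lambda(\Delta)=\frac{uNM}{\ell^2\Delta\,\sigma(\Delta)}.$$

We have $1\le\sigma(\Delta)\le\min\{M,\ell\}$ and

$$\beta\Lambda(\Delta)\le\Lambda(\Delta/\beta)\le\beta^{3/2}\Lambda(\Delta)\qquad(\beta\ge1).\tag{1}$$

For $T\ge uNM$, let $\Delta_T\le1/\ell$ be the solution of $\Lambda(\Delta)=\Delta T$, and put $G_T=\Delta_TT$. If $u>\ell$, then

$$G_T=\operatorname{median}\left\{\frac{\sqrt{uNT}}{\ell},\ \frac{(uNM)^{2/5}\,T^{3/5}}{\ell^{7/5}},\ \frac{\sqrt{uNMT}}{\ell}\right\}.\tag{2}$$

The middle term applies when $uN\ell^4/M^4\le T\le uNM\ell^4$. If $u=\ell$, then $G_T=\frac1\ell\sqrt{uNMT/\min\{M,\ell\}}$.

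All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Conditioning on *the past* means conditioning on the player's earlier coin flips and on all vectors $(r_t,c_t)$ of earlier rounds, whether observed or not.

## 3 Algorithm

The algorithm has two layers. The inner layer collects independent observations from a given feasible set. The outer layer decides how long to sample each set, following the experimental-design approach of Wagenmaker et al. [11]. The proofs of Proposition 2.1 and of the lemmas are in Appendix A.

The inner layer rests on the following inequality.

**Lemma 3.1** (Collision inequality). *Let $(c_{t1},c_{t2})_{t\ge0}$ be i.i.d. pairs in $\{1,\dots,u\}^2$ with any joint distribution. Let the $\xi_{ti}$ be Bernoulli$(p)$ variables with $0<p<1$, and let $t_1,t_2$ be random nonnegative integers. Assume that the pairs, the $\xi_{ti}$, $t_1$ and $t_2$ are mutually independent. Process $i$ first starts at time $t_i$, and a start at time $t$ is followed by a start at time $t+c_{ti}+\xi_{ti}$. Let $a_{ti}$ indicate a start of process $i$ at time $t$. Then, for $0<\lambda<1$,*

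$$\sum_{t\ge0}\lambda^{2t}\,\mathbf E[a_{t1}a_{t2}]\le\frac{1}{p(1-p)\lambda^{2u}}\sum_{t\ge0}\lambda^{2t}\,\mathbf E[a_{t1}]\,\mathbf E[a_{t2}].$$

Delaying every running task in this way would be too expensive, so we delay only a few at a time. Given an accuracy $\epsilon\le1/\ell$, set

$$s=\left\lceil\frac{\sigma(\epsilon)}{400}\right\rceil,\qquad p=\begin{cases}200(s-1)/\ell&(u>\ell),\\0&(u=\ell).\end{cases}$$

A *session* is specified by a feasible set $a$, a subset $J$ of at most $s$ of its tasks, called *scouts*, and an integer $\tau\ge4u$. It lasts $\tau+u$ rounds. During the session, every task of $a$ is started as soon as it is free, with two exceptions that use independent coins:

- When a scout is free for the first time, it waits a uniformly random number of rounds in $\{0,\dots,\ell-1\}$.
- After each later completion within the first $\tau$ rounds, a scout waits one round with probability $p$.

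A scout's job is *solo* if it starts within the first $\tau$ rounds and no other scout starts in the same round. The session is a *success* for a scout if its solo jobs have total processing time at least $\tau/8$.

The procedure $\mathrm{Sample}(a,\nu,\epsilon)$ sets $k_0=\lceil\log_2(2M)\rceil$ and $\tau=4u+\lceil8\nu/k_0\rceil$. It first starts nothing for $u$ rounds, so that all tasks become free. It then divides $a$ into at most $\lceil M/s\rceil$ sets of scouts. For each set in turn, it repeats sessions until every member has had $k_0$ successes.

**Lemma 3.2.** *$\mathrm{Sample}(a,\nu,\epsilon)$ terminates almost surely and gives every task of $a$ solo jobs of total processing time at least $\nu$. Given the past, its expected cost is*

$$O\left(\frac{M\nu}{\sigma(\epsilon)}(\Delta_a+\epsilon)+\frac{uM^2}{\ell}\ln(2M)\right).$$

The outer layer uses a design computed by an iteration of the type introduced by Wynn [13]. An oracle call maximizes a linear function over $\mathcal A$.

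**Lemma 3.3.** *Let $\hat q\ge0$, $\epsilon>0$ and $g(a)=\max_{a'\in\mathcal A}\hat q^\top(a'-a)$. With $O(N\ln(2N))$ oracle calls, one can find weights $\alpha_a\ge0$, supported on $O(N\ln(2N))$ maximal sets, such that $y=\sum_a\alpha_aa$ satisfies*

$$\sum_a\alpha_a(\epsilon+g(a))=\epsilon,\qquad \sum_{i\in a}\frac1{y_i}\le2N\left(1+\frac{g(a)}\epsilon\right)\quad(a\in\mathcal A).\tag{3}$$

The algorithm takes as input a family $\mathcal B\subseteq\mathcal A$ that contains all maximal sets. Put $L=\ln(2|\mathcal B|T^2)$. Phase $j$ uses the confidence level $L_j=L$ for $j\ge1$, while the initial phase uses $L_0=\ln(2|\mathcal B|)$. The other parameters are

$$\epsilon_j=\frac{2^{-j}}{\ell},\qquad n_j=\frac{2^{22}uNL_j}{\ell^2\epsilon_j^2},\qquad H_j=\frac{L_j\Lambda(\epsilon_j)}{\epsilon_j}.$$

> **Algorithm 1** (Phased exploration with staggered starts)
>
> Set $\hat q_{-1}=0$ and $g_{-1}\equiv0$. For $j=0,1,2,\dots$, until round $T$:
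>
> 1. If $j\ge1$, start nothing for $u$ rounds, and then keep $\hat a_{j-1}$ running for $\lceil H_j\rceil$ rounds.
> 2. Compute $\alpha$ and $y$ by Lemma 3.3 with $\hat q_{j-1}$ and $\epsilon_j$. Put $n_{ji}=n_jy_i+u$.
> 3. Run $\mathrm{Sample}(a,\,n_j\alpha_a+u,\,\epsilon_j)$ for each $a$ with $\alpha_a>0$. A solo job of task $i$ is *counted* if the previously counted jobs of $i$ in this phase have total processing time less than $n_{ji}$.
> 4. Let $\hat q_{ji}$ be the total reward of the counted jobs of $i$, divided by $n_{ji}$. Let $\hat a_j$ be a maximal set maximizing $\hat q_j^\top a$. Put $g_j(a)=\hat q_j^\top(\hat a_j-a)$ and $d_j(a)=(\epsilon_j+g_{j-1}(a))/128$.
> 5. If $j\ge1$ and $g_j(a)>d_j(a)+d_j(\hat a_j)$ for all $a\in\mathcal B$ with $a\not\le\hat a_j$, then *commit*: start nothing for $u$ rounds, and keep $\hat a_j$ running thereafter.

With $\mathcal B=\mathcal A$, Step 5 needs one oracle call for each task outside $\hat a_j$, in which a large weight forces that task into the solution. A phase then uses $O(N\ln(2N))$ calls. When there are few maximal sets, as in Example 1, one can let $\mathcal B$ consist of these sets and enumerate them.

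## 4 Regret Analysis

Let $Q=\frac{uNM^2}{\ell}\left(\ln^2(2N)+\ln|\mathcal B|\right)$, which does not depend on $T$. This section first proves the following upper bounds.

**Theorem 4.1.** *Let $0<\Delta\le1/\ell$. On every instance with gap at least $\Delta$, Algorithm 1 satisfies*

$$R_T=O\left(\Lambda(\Delta)\ln(|\mathcal B|T)+Q\ln\frac{2}{\ell\Delta}\right).\tag{4}$$

*On every instance, if $T\ge uNML$, it satisfies*

$$R_T=O\left(G_T\sqrt{\ln(|\mathcal B|T)}+Q\ln T\right).\tag{5}$$

At most one counted job starts in each round. The estimates therefore concentrate as they would for independent tasks.

**Lemma 4.2.** *For every phase $j$, set $a\in\mathcal A$ and $\beta\ge1$, given the past at the start of the phase,*

$$\Pr\left[|(\hat q_j-q)^\top a|>\beta d_j(a)\right]\le2e^{-\beta L_j}.$$

In the analysis, a phase that begins by round $T$ is run to its end. Let $\mathcal E_j$ be the event that $|(\hat q_m-q)^\top a|\le d_m(a)$ for all $a\in\mathcal B$ and all executed phases $1\le m\le j$. Lemma 4.2 gives $\Pr[\mathcal E_T]\ge1-1/T$, so the complement of $\mathcal E_T$ contributes at most $M/\ell$ to the expected cost of the first $T$ rounds. On $\mathcal E_T$, Step 5 can commit only to an optimal set.

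Let $I_j$ indicate that phase $j$ begins by round $T$ and that $\mathcal E_{j-1}$ holds. Writing $\mathrm{cost}_j$ for the cost of phase $j$, we obtain from Proposition 2.1

$$R_T\le\mathbf E[\mathrm{cost}_0]+\sum_{j\ge1}\mathbf E[I_j\,\mathrm{cost}_j]+O(uM/\ell).\tag{6}$$

We measure the accuracy of the estimates by

$$\eta_j=\max_{a\in\mathcal B}\left(|(\hat q_j-q)^\top a|-\frac{\Delta_a}{2}\right)\ge0,\qquad \zeta_j=\epsilon_j+2\eta_{j-1}.$$

Since $a^*,\hat a_j\in\mathcal B$, the definition gives

$$\tfrac12\Delta_a-2\eta_j\le g_j(a)\le\tfrac32\Delta_a+2\eta_j\qquad(a\in\mathcal B).\tag{7}$$

Consequently, for $j\ge1$,

$$d_j(a)\le\left(\zeta_j+\tfrac32\Delta_a\right)/128\qquad(a\in\mathcal B).\tag{8}$$

On $\mathcal E_j$ we thus have $\eta_j\le\zeta_j/128$, and so $\zeta_{j+1}\le\epsilon_{j+1}+\zeta_j/64$. By induction,

$$\zeta_j\le2\epsilon_j+2\eta_0\,64^{1-j}\qquad\text{whenever }I_j=1.\tag{9}$$

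In phase 0, Lemma 4.2 and a union bound give $\Pr[\eta_0>\beta\epsilon_0/128]\le2^{-(\beta-1)}$ for $\beta\ge1$. Hence $\mathbf E[\eta_0]\le\epsilon_0$.

We next bound the cost of a phase. Note that $Mn_j/\sigma(\epsilon_j)=2^{22}H_j$, and that $\sum_a\alpha_a\le1$ by (3). For $j=0$, Lemma 3.2 and $\Delta_a\le M/\ell$ give $\mathbf E[\mathrm{cost}_0]=O(Q)$. For $j\ge1$, (3) and (7) give $\sum_a\alpha_a(\Delta_a+\epsilon_j)\le2\zeta_j$ and $\Delta_{\hat a_{j-1}}\le2\zeta_j$. Therefore

$$\mathbf E[\mathrm{cost}_j\mid\text{past}]=O(H_j\zeta_j+Q).\tag{10}$$

By (1), $H_j\le 8^jL\Lambda(\epsilon_0)/\epsilon_0$, which implies

$$\sum_{j\ge1}H_j\,64^{-j}\,\mathbf E[\eta_0]=O(L\Lambda(\epsilon_0)).\tag{11}$$

The numbers $H_j\epsilon_j=L\Lambda(\epsilon_j)$ at least double with each phase. Combining (9)–(11), we get, for every integer $m\ge1$,

$$\sum_{j=1}^{m}\mathbf E[I_j\,\mathrm{cost}_j]=O(L\Lambda(\epsilon_m)+mQ).\tag{12}$$

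Now suppose that the gap is at least $\Delta$. If $\mathcal E_j$ holds and $\zeta_j\le\Delta$, then (8) gives $d_j(a)+d_j(a^*)<\Delta_a/2$ for all $a\in\mathcal B$ with $a\not\le a^*$. For these sets, $\hat q_j^\top(a^*-a)>d_j(a)+d_j(a^*)$. It follows that $\hat a_j=a^*$ and that the algorithm commits.

Let $m$ be the first index with $\epsilon_m\le\Delta/4$. For $j>m$, the event $I_j=1$ requires $\zeta_{j-1}>\Delta\ge4\epsilon_{j-1}$. By (9), it then requires $\epsilon_{j-1}<\eta_0\,64^{2-j}$. Hence $I_j\zeta_j=O(\eta_0\,64^{-j})$, and Markov's inequality gives $\mathbf E[I_j]=O(32^{-j})$. By (10) and (11), the phases after $m$ contribute $O(L\Lambda(\epsilon_0)+Q)$. Together with (1), (6) and (12), this proves (4).

### 4.1 Gap-Free Regret Bound

Since $T\ge uNML$, the equation $L\Lambda(\epsilon)=\epsilon T$ has a solution $\epsilon^*\in[\Delta_T,1/\ell]$. It satisfies $(\epsilon^*)^2\sigma(\epsilon^*)=L\Delta_T^2\sigma(\Delta_T)$. As $\sigma$ is nondecreasing, we have $\epsilon^*\le\sqrt L\,\Delta_T$.

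Let $m\ge1$ be the first positive index with $\epsilon_m\le\epsilon^*$. Then $H_m\ge T$, so no later phase begins within the horizon. Moreover, $\epsilon_m\ge\epsilon^*/2$, and $m=O(\ln T)$ because $\ell\Delta_T\ge T^{-1/2}$. By (1), (6) and (12),

$$R_T=O(\epsilon^*T+Q\ln T)=O(\sqrt L\,G_T+Q\ln T).$$

This proves (5) and hence Theorem 4.1. ∎

### 4.2 Regret Lower Bound

**Theorem 4.3.** *Let $\mathcal A$ be the constraint of Example 1, and let $1\le\ell\le u$ be arbitrary. Every algorithm, even one that knows $T$ and $\Delta$, satisfies the following.*

*(a) For $0<\Delta\le1/(50\ell)$, taking the supremum over instances with gap at least $\Delta$,*

$$\liminf_{T\to\infty}\frac{\sup R_T}{\ln T}=\Omega(\Lambda(\Delta)).$$

*(b) For $T\ge uNM$, some instance has $R_T\ge\Omega(G_T)-2uM/\ell$.*

*For algorithms that start only whole groups, or that always keep a maximal set running, both statements hold with $\sigma$ replaced by $1$.*

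Theorems 4.1 and 4.3 give the answer to our question.

**Corollary 4.4.** *Let $N=KM$ with $K\ge2$. For $\Delta\le1/(50\ell)$, the optimal coefficient of $\ln T$, in the worst case over constraints and over instances with gap at least $\Delta$, is $\Theta(\Lambda(\Delta))$. For the constraint of Example 1, the minimax regret equals $G_T$ up to factors polylogarithmic in $NT$, provided that $T/\ln(NT)$ exceeds a sufficiently large constant times $uNM^4$.*

The first statement extends to all $N\ge2M$ by making each leftover task a separate group with zero reward.

**Remark 4.5.** Appendix A.7 of [7] claims a lower bound of $\Omega(\frac1\ell\sqrt{uNMT})$ for the constraint of Example 1. It argues that an algorithm loses nothing by starting only whole groups. This step fails, because a staggered schedule observes more independent draws. For example, when $u=\ell\ge M$ and $T$ is large, (5) gives regret $\tilde O(\frac1\ell\sqrt{uNT})$ on this constraint. This does not contradict the statement of [7, Theorem 4.5], which is free to use another constraint, such as one with exponentially many maximal sets.

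To prove Theorem 4.3, we define a distribution $P_\delta$ of one pair $(r,c)$ for each $\delta\in[0,1]$.

- If $u\le3\ell$, then $c$ is uniform on the set $\{\ell,\min\{\ell+1,u\}\}$, and $r$ is an independent Bernoulli variable with mean $1/2+\delta/4$.
- If $u>3\ell$, then $r=1$. With probability $(1-\delta/2)\ell/u$ we have $c=u$, and otherwise $c$ is uniform on $\{\ell,\dots,2\ell-1\}$.

The use of a rare long job follows [7], which builds on [1]. Let $q(\delta)=\mathbf E[r]/\mathbf E[c]$ under $P_\delta$.

**Lemma 4.6.** *For $\delta\in[0,1]$, we have $q(\delta)\ge\frac1{3\ell}$, $q'(\delta)\ge\frac1{25\ell}$ and $\mathrm{KL}(P_0\|P_\delta)\le\delta^2\ell/u$.*

Set $\delta=25\ell\Delta/M\le1/2$. In each round, every group independently draws one pair $(r,c)$, which all its tasks share. In instance 1, group 1 uses $P_\delta$ and the other groups use $P_0$. Instance $k\ge2$ differs from instance 1 only in that group $k$ uses $P_{2\delta}$. By Lemma 4.6, all $K$ instances have gap at least $\Delta$.

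Fix an algorithm. Let it start nothing after round $T$, and follow the system until round $T+u$. For group $k$, define:

- $\mathcal S_k$, the set of rounds in which some task of the group starts;
- $T_k$, the number of rounds in which some task of the group runs;
- $\mathcal I_k$, the set of rounds in which some but not all of its tasks run.

The number of independent samples from the group is $|\mathcal S_k|$. The next lemma bounds it in terms of the time and the idling spent on the group.

**Lemma 4.7.** *Let $u>\ell$ and $k\ge2$. In instance 1, for every integer $1\le D\le\ell$,*

$$\mathbf E|\mathcal S_k|\le8\left(\frac{\mathbf E[T_k]}{D}+D\,\mathbf E|\mathcal I_k|\right).$$

*Proof of Theorem 4.3.* Write $\sigma=\sigma(\Delta)$. In instance 1, the rounds in which group $k\ge2$ runs have expected cost at least $\rho_k=\Delta\mathbf E[T_k]+\mathbf E|\mathcal I_k|/(3\ell)$. We claim that

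$$\rho_k\ge\frac{\Delta\ell}{48\sigma}\,\mathbf E|\mathcal S_k|.\tag{13}$$

Each task of the group starts at most $T_k/\ell$ times, and $|\mathcal S_k|\le T_k$. Thus $|\mathcal S_k|\le\min\{M,\ell\}T_k/\ell$, which proves (13) when $u=\ell$ or $\sigma=M$. Otherwise $\sigma^2\ge\ell^3\Delta$. Then $D=\lfloor\ell/\sigma\rfloor$ satisfies $D\ge\ell/(2\sigma)$ and $D^2\Delta\le1/\ell$. Lemma 4.7 gives

$$\rho_k\ge\frac{\Delta D}{3}\left(\frac{\mathbf E[T_k]}D+D\,\mathbf E|\mathcal I_k|\right)\ge\frac{\Delta D}{24}\,\mathbf E|\mathcal S_k|,$$

and (13) follows.

Let $\bar R$ be the largest regret over the $K$ instances, plus $2uM/\ell$. By Proposition 2.1, $\bar R$ bounds the expected cost of the $T+u$ rounds in each instance. By the chain rule and Lemma 4.6, the KL divergence of the history in instance 1 from that in instance $k$ is at most $\kappa_k=4\delta^2(\ell/u)\,\mathbf E|\mathcal S_k|$.

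The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Take $F=\{T_k>T/2\}$. The cost is at least $\Delta T/2$ on $F$ in instance 1, and on $F^c$ in instance $k$. Hence $2\bar R\ge\frac{\Delta T}4e^{-\kappa_k}$, that is,

$$\mathbf E|\mathcal S_k|\ge\frac{u}{4\delta^2\ell}\ln\frac{\Delta T}{8\bar R}.$$

Summing (13) over the $K-1\ge N/(2M)$ suboptimal groups gives, for a universal constant $c_0>0$,

$$\bar R\ge c_0\,\Lambda(\Delta)\ln\frac{\Delta T}{8\bar R}.\tag{14}$$

For (a), either $\bar R>\ln^2T$ or the logarithm in (14) is at least $(1-o(1))\ln T$. For (b), take $\Delta=\Delta_T/50$. Then (14) gives $\bar R\ge\min\{\Delta T/(8e),\,c_0\Lambda(\Delta)\}=\Omega(G_T)$.

Finally, an algorithm that starts only whole groups has $|\mathcal S_k|\le T_k/\ell$, so (13) holds with $\sigma=1$. On these instances, tasks started together also finish together. An algorithm that always keeps a maximal set running therefore starts only whole groups. ∎

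## 5 Related Work

The closest work is that of Ito et al. [7], from which we take the model and the reduction to per-round rewards. Idle time appears there as a loss incurred between phases. Wei et al. [12] extend the model to several agents with unknown resource consumption. They assume independent outcomes, and their gap-dependent bound retains the factor given by the number of simultaneous tasks. To our knowledge, the use of start times to remove correlation has not been studied in this model.

The role of correlation is well known for combinatorial semi-bandits. Kveton et al. [8] show that $NM\ln T/\Delta$ is optimal for arbitrary dependence. For independent outcomes, the factor $M$ was reduced by Combes et al. [2] and by Degenne and Perchet [4], and removed by Wagenmaker et al. [11]. Bounds in terms of the covariance appear in [4, 10]. In these works, the player cannot change the dependence among the coordinates it observes. Our outer layer, with its gap-weighted design and its stopping test, is an adaptation of [11].

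Random delays are a classical remedy for unwanted synchronization in networks [6]. Pairs of random walks that are independent while apart and correlated when they meet arise in the random average process [5]. The tasks in our lower bound behave like coalescing random walks [3], with the difference that a controller may pay to move or separate them. Lemmas 3.1 and 4.7 bound the price of such separation from both sides.

## 6 Conclusion and limitation

We determined the optimal worst-case gap-dependent regret of bandit task assignment up to universal constants, as $T\to\infty$. Deliberate idling can remove the entire cost of correlation. When processing times are random, coalescence limits this gain and produces the exponents $3/2$ and $3/5$.

Our gap-dependent bound assumes a unique maximal optimal set, and the algorithm uses $T$, $\ell$ and $u$. The constants and the term $Q$ are large, and $\ln|\mathcal B|$ can be of order $M\ln N$. The algorithm of [7] may therefore be preferable for short horizons, and we report no experiments. The results also rely on the model's assumption that different rounds are independent. It would be interesting to find the optimal rate when correlation decays gradually with the distance between start times.

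## A Omitted Proofs

### A.1 Proof of Proposition 2.1

Under any policy, $a_t$ is independent of $(r_t,c_t)$. The expected reward therefore equals $\sum_iq_i\,\mathbf E\sum_{t\le T}c_{ti}a_{ti}$. This exceeds $\mathbf E\sum_{t\le T}q^\top x_t$ only through processing done after round $T$, so the excess lies in $[0,uM/\ell]$. Since keeping $a^*$ running is a policy, the optimal expected reward lies in $[Tq^\top a^*,\,Tq^\top a^*+uM/\ell]$. Subtracting proves the claim. ∎

### A.2 Proof of Lemma 3.1

Let $\oint$ denote the average over the circle $|z|=\lambda$. For complex random variables, write $\operatorname{Cov}(X,Y)=\mathbf E[X\bar Y]-\mathbf E[X]\,\overline{\mathbf E[Y]}$ and $\operatorname{Var}(X)=\operatorname{Cov}(X,X)$. Define

$$A_i(z)=\sum_ta_{ti}z^t,\qquad f_i(z)=\mathbf E[z^{c_{ti}+\xi_{ti}}],\qquad W_i(z)=\sum_ta_{ti}z^t\left(z^{c_{ti}+\xi_{ti}}-f_i(z)\right).$$

The series converge absolutely and are uniformly bounded, and $|f_i(z)|\le\lambda$ for $|z|\le\lambda$. Every start except the first is generated by the preceding one, so $A_i=z^{t_i}+f_iA_i+W_i$. Hence

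$$A_i=\frac{z^{t_i}+W_i}{1-f_i}.$$

Put $\Gamma_{ij}=\sum_t\lambda^{2t}\,\mathbf E[a_{ti}a_{tj}]$ and $V_{ij}(z)=\operatorname{Cov}(z^{c_{ti}+\xi_{ti}},z^{c_{tj}+\xi_{tj}})$. The indicator $a_{ti}$ is determined by $t_i$ and the variables with time index less than $t$. Thus the summands of $W_1$ and $W_2$ are martingale differences for a common filtration. This gives $\mathbf E[W_i\mid t_1,t_2]=0$ and $\mathbf E[W_i\bar W_j]=\Gamma_{ij}V_{ij}$. By Parseval's identity,

$$\Gamma_{ij}=\oint\mathbf E[A_i\bar A_j]=\oint\frac{\mathbf E[z^{t_i}\bar z^{t_j}]}{(1-f_i)(1-\bar f_j)}+\Gamma_{ij}\oint\frac{V_{ij}}{(1-f_i)(1-\bar f_j)}.\tag{15}$$

First take $j=i$. The first integral on the right is nonnegative and $0<\Gamma_{ii}<\infty$, so $\oint V_{ii}/|1-f_i|^2\le1$. With $h(z)=1-p+pz$, the independence of $c_{ti}$ and $\xi_{ti}$ gives

$$V_{ii}=|h|^2\operatorname{Var}(z^{c_{ti}})+p(1-p)\,|1-z|^2\,\mathbf E[\lambda^{2c_{ti}}].$$

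The function $(1-z)/(1-f_i(z))$ is analytic on $|z|\le\lambda$ and equals $1$ at the origin. Its mean square on the circle is therefore at least $1$. It follows that

$$\oint\frac{|h|^2\operatorname{Var}(z^{c_{ti}})}{|1-f_i|^2}\le1-p(1-p)\lambda^{2u}.\tag{16}$$

Now take $(i,j)=(1,2)$. The two delays are independent, so $V_{12}=|h|^2\operatorname{Cov}(z^{c_{t1}},z^{c_{t2}})$. Apply the Cauchy–Schwarz inequality first to this covariance and then to the integral. By (16), the last integral in (15) has modulus at most $1-p(1-p)\lambda^{2u}$.

Since $t_1$ and $t_2$ are independent, the first integral on the right of (15) equals

$$\oint\mathbf E[A_1]\,\overline{\mathbf E[A_2]}=\sum_t\lambda^{2t}\,\mathbf E[a_{t1}]\,\mathbf E[a_{t2}].$$

Rearranging (15) proves the lemma. ∎

### A.3 Proof of Lemma 3.2

From $s-1<\sigma(\epsilon)/400\le\ell/400$, we have $p\le1/2$. If $p>0$, then $u>\ell$ and $\sigma(\epsilon)>400$, so $s\le\sigma(\epsilon)\le\sqrt{\ell^3\epsilon}$. In all cases,

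$$sp/\ell^2\le200\,\epsilon.\tag{17}$$

**Each scout succeeds with probability at least $1/2$.** Number the rounds of a session from $0$, and condition on the past. The times at which the scouts first become free are then fixed. Their first start times are therefore independent, and each is less than $2u$.

Every job has length at least one and is followed by at most one round of waiting. Hence the jobs that scout $i$ starts before round $\tau$ have total processing time at least $(\tau-2u)/2\ge\tau/4$.

If $s=1$, all these jobs are solo. If $u=\ell$, they are all solo unless the first start of $i$ is congruent modulo $\ell$ to that of another scout. This has probability at most $(s-1)/\ell\le1/2$.

In the remaining case, $p>0$. Before round $\tau$, the starts of any two scouts agree with those of the processes in Lemma 3.1, and we write $a_{ti}$ for these infinite processes. Taken alone, process $i$ is a renewal process with increments at least $\ell$, shifted by an independent uniform element of $\{0,\dots,\ell-1\}$. Thus $\mathbf E[a_{ti}]\le1/\ell$.

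Choose $\lambda^2=e^{-1/\tau}$, so that $\lambda^{-2u}\le e^{1/4}$. The jobs of one task occupy disjoint rounds, and hence

$$\bar c_i\sum_t\lambda^{2t}\,\mathbf E[a_{ti}]=\mathbf E\sum_t\lambda^{2t}a_{ti}c_{ti}\le\lambda^{-2u}\sum_{t\ge0}\lambda^{2t}\le e^{1/4}(\tau+1).$$

By Lemma 3.1, the expected total processing time of the non-solo jobs that $i$ starts before round $\tau$ is at most

$$\bar c_i\sum_{j\in J\setminus\{i\}}\sum_{t<\tau}\mathbf E[a_{ti}a_{tj}]\le(s-1)\cdot e\cdot\frac{2e^{1/4}}{p\ell}\cdot e^{1/4}(\tau+1)=\frac{e^{3/2}(\tau+1)}{100}\le\frac\tau{16},$$

where the last step uses $\tau\ge4$. By Markov's inequality, this processing time is at most $\tau/8$ with probability at least $1/2$. In that event the scout succeeds.

**The number of sessions.** For a set $J$ of scouts, let $\Phi=\sum_{i\in J}2^{k_0-m_i}$, where $m_i$ counts the successes of $i$. Initially $\Phi\le4^{k_0}$. Each session multiplies its expectation by at most $3/4$, and another session is run only if $\Phi\ge1$. More than $m$ sessions are therefore run with probability at most $4^{k_0}(3/4)^m$, so the expected number of sessions is $O(k_0)$. At the end, every scout has solo processing time at least $k_0\tau/8\ge\nu$.

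**The cost.** In one session, the scouts wait at most $s\ell+sp\tau/\ell$ rounds in total, in expectation. Each such round adds at most $1/\ell$ to the cost. By (17), a session has conditional expected cost at most $2\tau\Delta_a+s+200\epsilon\tau$.

There are at most $2M/s$ sets of scouts, and the initial wait costs at most $uM/\ell$. The expected total cost is thus

$$O\left(\frac Ms(\nu+k_0u)(\Delta_a+\epsilon)+Mk_0+\frac{uM}{\ell}\right).$$

The lemma follows from $s\ge\max\{1,\sigma(\epsilon)/400\}$ and $\Delta_a+\epsilon\le2M/\ell$. ∎

### A.4 Proof of Lemma 3.3

Let $b(a)=a/(1+g(a)/\epsilon)$. We maintain a convex combination $y=\sum_a\omega_ab(a)$ and set $\alpha_a=\omega_a/(1+g(a)/\epsilon)$. The equality in (3) then holds throughout.

For each $i$, let $a^{(i)}$ be a maximal set that minimizes $g$ among the sets containing $i$. Start from $y=\frac1N\sum_ib(a^{(i)})$. Every convex combination has $i$-th coordinate at most $b(a^{(i)})_i\le Ny_i$. Hence $\prod_iy_i$ can grow by a factor of at most $N^N$.

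The inequality in (3) is affine in $a$, so one oracle call finds a violating set if there is one. Extend it to a maximal set $a$. This set still violates the inequality, that is, $\sum_ib(a)_i/y_i>2N$. Replace $y$ by $(1-\gamma)y+\gamma b(a)$ with $\gamma=1/(4N)$. The product $\prod_iy_i$ is multiplied by

$$\prod_i\left(1-\gamma+\gamma\frac{b(a)_i}{y_i}\right)\ge(1-\gamma)^N\left(1+\gamma\sum_i\frac{b(a)_i}{y_i}\right)\ge\frac34\cdot\frac32=\frac98.$$

The iteration therefore stops after $O(N\ln(2N))$ steps. ∎

### A.5 Proof of Lemma 4.2

Put $v=u/\ell^2$ and $X_{ti}=r_{ti}-q_ic_{ti}$. Then $\mathbf E[X_{ti}]=0$, $|X_{ti}|\le u/\ell$, and $\mathbf E[X_{ti}^2]\le1+u\bar c_i/\ell^2\le2v\bar c_i$. We first show that

$$\mathbf E\exp\left(\theta X_{ti}-8v\theta^2c_{ti}\right)\le1\qquad\text{for }|\theta|\le\ell/(6u).\tag{18}$$

Let $\gamma=8v\theta^2$, so that $\gamma u\le1/4$. The exponent $Y$ in (18) is at most $1$, and hence $e^Y\le1+Y+Y^2$. Moreover,

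$$\mathbf E[Y+Y^2]\le-\gamma\bar c_i+4v\theta^2\bar c_i+2\gamma^2u\bar c_i=\gamma\bar c_i\left(2\gamma u-\tfrac12\right)\le0,$$

which proves (18).

Let $S_i$ be the total processing time of the counted jobs of task $i$ in phase $j$. Lemma 3.2 and the counting rule give $n_{ji}\le S_i<n_{ji}+u\le2n_{ji}$. Let $Z$ be the sum of $X_{ti}/n_{ji}$ over the counted jobs of the tasks $i\in a$, and let $V=\sum_{i\in a}1/n_{ji}$. Then

$$(\hat q_j-q)^\top a=Z+\sum_{i\in a}q_i\frac{S_i-n_{ji}}{n_{ji}},$$

and the last sum lies in $[0,uV/\ell]$.

Put $w=\epsilon_j+g_{j-1}(a)=128\,d_j(a)$ and $\theta=256L_j/w$. By (3) and $\epsilon_j\le1/\ell$,

$$V\le\frac{\epsilon_jw}{2^{21}vL_j},\qquad \theta V\le\frac{\ell}{6u},\qquad 16v\theta V\le\frac w{512},\qquad \frac{uV}\ell\le\frac w{512}.$$

In each round at most one counted job starts, and its identity is determined before $(r_t,c_t)$ is drawn. We may therefore apply (18) round by round, with parameter $\pm\theta/n_{ji}$ for a counted job of $i\in a$. The product of the resulting factors is a nonnegative supermartingale. Stopping it at the end of the phase and using $S_i\le2n_{ji}$ gives $\mathbf E[e^{\pm\theta Z}]\le e^{16v\theta^2V}$.

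By Markov's inequality, with probability at least $1-2e^{-\beta L_j}$,

$$|(\hat q_j-q)^\top a|\le\frac{\beta L_j}\theta+16v\theta V+\frac{uV}\ell\le\frac{\beta w}{128}.\qquad∎$$

### A.6 Proof of Lemma 4.6

We use the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

If $u\le3\ell$, then $\mathbf E[c]\le3\ell/2$, so $q\ge1/(3\ell)$ and $q'\ge1/(6\ell)$. The divergence is at most $\delta^2/3\le\delta^2\ell/u$.

If $u>3\ell$, put $\mu=(3\ell-1)/2\le u/2$. Then $\mathbf E[c]=\mu+(1-\delta/2)(\ell/u)(u-\mu)$. This is at most $5\ell/2$, and its derivative in $\delta$ is at most $-\ell/4$. Hence $q\ge2/(5\ell)$ and $q'\ge1/(25\ell)$. The probability of a long job lies in $[\ell/(2u),1/3]$, so the divergence is at most $\frac34\delta^2\ell/u$. ∎

### A.7 Proof of Lemma 4.7

We drop the index $k$ from $\mathcal S_k$ and $\mathcal I_k$. Let $c_t$ be the processing time drawn by the group in round $t$, and let $\mathcal C=\{t+c_t:t\in\mathcal S\}$ be the set of its completion rounds. For a set $U$ of integers, write $U^{(m)}=U+\{0,\dots,m-1\}$. We begin with a deterministic inequality.

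**Lemma A.1.** *For every schedule and every $1\le m\le\ell$, we have $|\mathcal S^{(m)}|\le|\mathcal C^{(m)}|+|\mathcal I|$.*

*Proof.* Consider a maximal interval $[t_0,t_1]$ of rounds in which the group runs. Its completions lie in $[t_0+\ell,t_1+1]$, so their contribution to $\mathcal C^{(m)}$ lies in $[t_0+\ell,t_1+\ell]$. These ranges are disjoint for different intervals. We may therefore assume that there is only one interval.

Let $t^*=\max\mathcal S$ and $U_0=\{t_0\}\cup\{t\in\mathcal C:t\le t^*\}$. The point $t_0$ contributes at most $m$ elements to $U_0^{(m)}$. The completion $t_1+1\ge t^*+\ell$ contributes $m$ elements to $\mathcal C^{(m)}$ that no completion up to $t^*$ covers. Hence $|U_0^{(m)}|\le|\mathcal C^{(m)}|$.

Every $t\in\mathcal S\cup\mathcal I$ with $t\le t^*$ satisfies $t\in U_0$ or $t-1\in\mathcal I$. Indeed, if $t>t_0$ and $t-1\notin\mathcal I$, then all tasks of the group run in round $t-1$. A task can then start or be idle in round $t$ only if there is a completion at $t$.

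Starting from $U=U_0$, go through the rounds $t\in\mathcal I$ with $t<t^*$ in increasing order, and add $t+1$ to $U$. By the preceding paragraph, $t$ already belongs to $U$ at that moment. Each step therefore increases $|U^{(m)}|$ by at most one. By the same paragraph, the final set contains $\mathcal S$. ∎

**The case $\ell<u\le3\ell$.** Here $c_t=\ell+\xi_t$ with independent fair bits $\xi_t$. Let $t_1<t_2<\cdots$ be the elements of $\mathcal S$, and put $z_n=t_{n+1}-t_n$. The completions occur in the same order, with spacings $z_n+\xi_{t_{n+1}}-\xi_{t_n}\ge0$.

If a nonempty set $U$ is listed in nondecreasing order, then $|U^{(m)}|$ equals $m$ plus the sum of $\min\{z,m\}$ over the spacings $z$. Let $\phi(z)=\sum_{m=1}^{D-1}\min\{z,m\}$. Summing Lemma A.1 over $m<D$ gives

$$\sum_n\left(\phi(z_n)-\phi(z_n+\xi_{t_{n+1}}-\xi_{t_n})\right)\le D|\mathcal I|.$$

Terms with $z_n\ge D$ vanish. For $1\le z<D$, consider the event that $t$ and $t+z$ are consecutive elements of $\mathcal S$. It is decided in round $t+z<t+\ell$, before $\xi_t$ or $\xi_{t+z}$ can affect any observation. It is thus independent of these two bits. Given this event, the corresponding term has expectation

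$$\tfrac14\left(2\phi(z)-\phi(z-1)-\phi(z+1)\right)=\tfrac14.$$

The expected number of $n$ with $z_n<D$ is therefore at most $4D\,\mathbf E|\mathcal I|$. Every other element of $\mathcal S$, including the last, begins a stretch of $D$ running rounds that contains no further start. There are at most $T_k/D$ such elements, which proves the lemma in this case.

**The case $u>3\ell$.** Now $\Pr[c_t=z]\ge1/(2\ell)$ for each $z\in\{\ell,\dots,2\ell-1\}$. Divide time into windows of $\lceil\ell/2\rceil$ rounds, and let $Y_W\le\ell$ be the number of elements of $\mathcal S$ in window $W$. These start rounds are all chosen before any processing time drawn in $W$ can affect an observation. Given the start rounds, their processing times are therefore i.i.d.

There are $\ell-\lceil\ell/2\rceil+1\ge\ell/2$ rounds at distance between $\ell$ and $2\ell-1$ from every round of $W$. Each of them is the completion round of at least two of these $Y_W$ start rounds with probability at least

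$$\binom{Y_W}2\frac1{4\ell^2}\left(1-\frac1{2\ell}\right)^{Y_W}\ge\frac{Y_W(Y_W-1)}{16\ell^2}.$$

Each such coincidence reduces the number of distinct completion rounds of $W$ by at least one. Lemma A.1 with $m=1$ now gives

$$\mathbf E\sum_W\frac{Y_W(Y_W-1)}{32\ell}\le\mathbf E\left[|\mathcal S|-|\mathcal C|\right]\le\mathbf E|\mathcal I|.$$

The first start in a window keeps the group running for at least $\ell$ rounds, and any $\ell$ consecutive rounds meet at most three windows. Hence at most $3T_k/\ell$ windows have $Y_W\ge1$. For these windows, the inequality of arithmetic and geometric means gives

$$Y_W\le1+\frac\ell D+\frac D{4\ell}(Y_W-1)^2\le\frac{2\ell}D+\frac D{4\ell}Y_W(Y_W-1).$$

Summing over them yields $\mathbf E|\mathcal S|\le6\,\mathbf E[T_k]/D+8D\,\mathbf E|\mathcal I|$. ∎
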